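# Loss of Positive Definiteness in Partially Updated Radial Basis Function Networks for Time Series Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sliding-window *radial basis function network (RBFN)* with $n$ centers can be updated in $\mathcal O(n^2)$ operations if each new bandwidth is applied only to the newest row and column of its interpolation matrix. We determine when this *partial update* destroys positive definiteness for stationary mixing inputs, with the bandwidth set by the running variance. In steady state, the regularization parameter $\lambda$ preserves definiteness if and only if $\lambda\gg\sqrt n$. For fixed $\lambda$, the number of negative eigenvalues is asymptotic to an explicit multiple of $n^{1/3}\lambda^{-2/3}$. The multiple contains the universal factor $0.1595\ldots$, which is the integrated density of states at zero energy of the Schrödinger operator with white noise potential. After a reset, definiteness survives for a time of order $(n\lambda)^{2/3}$, whose limit law we identify. At that time the noise gain of the predictor diverges, while that of the fully updated network vanishes. Finally, for inputs with positive densities, the steady-state prediction error has infinite mean absolute value for all $\lambda$ up to about $n/8$.**

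***Index Terms*—Kernel recursive least squares, radial basis functions, random matrices, stability, time-series prediction.**

## I. Introduction

RECURSIVE kernel predictors are inexpensive because consecutive interpolation matrices share all but one row and column [1]–[3]. Adapting the bandwidth removes this advantage, since every entry changes. One response is to recompute the matrix over a short window at each step [4].

Yee and Haykin [1] proposed another. Their partial update uses the current bandwidth for the new entries and leaves the old ones alone. In speech experiments they observed instability and heavy-tailed errors, which they controlled by occasionally resetting the network. They left the choice of update parameters open.

One might expect these difficulties to disappear for a stationary signal. The estimated bandwidth then converges as the window grows, and each stored entry is within $\mathcal O(n^{-1/2})$ of its proper value. We therefore ask: *is the partial update stable when there is nothing to track?* We show that it is not, and we find the regularization needed to preserve definiteness, the number of negative eigenvalues, and the time to breakdown.

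We know of no earlier spectral analysis of this algorithm. A norm perturbation bound shows only that $\lambda\gg\sqrt n$ is sufficient and that a reset protects the network for about $\lambda\sqrt n$ steps. The first estimate turns out to be sharp and the second does not.

The closest mathematical work is of three kinds:

- Koltchinskii and Giné [5] approximate kernel matrices by integral operators. Their normalization by $n$ sends all the negative eigenvalues studied here to zero.
- Aleksandrov, Janson, Peller, and Rochberg [6] study operators with kernel $\varphi(\max(s,t))$, including their relation to Sturm–Liouville problems. We use that relation with $\varphi$ a Brownian path.
- The density of states for a white noise potential was found by Frisch and Lloyd [7] and Halperin [8], and established rigorously by Fukushima and Nakao [9].

Our contribution is to reduce the algorithm to this last model and to derive the consequences for prediction.

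## II. Partial Updating of Regularized RBFN's

Throughout, $\Rightarrow$ denotes convergence in distribution, $j\vee l=\max(j,l)$, and $j\wedge l=\min(j,l)$. The input order $p$ is fixed and $\lambda=\lambda_n>0$ is deterministic.

### A. The Algorithm

Given a real time series $\{X(i)\}$, let $Z(i)\triangleq[X(i-1),\ldots,X(i-p)]^\top$. Let $s(i)$ be the empirical variance, with divisor $n$, of $X(i-n+1),\ldots,X(i)$. The kernel and bandwidth rule of [1, Sec. V] are

$$k_\theta(x,y)\triangleq\exp\Big(-\sum_{a=1}^p\frac{(x_a-y_a)^2}{2p\theta_a}\Big),\qquad \theta(i)\triangleq[s(i-1),\ldots,s(i-p)]^\top. \tag{1}$$

Any convention may be used when a variance vanishes.

Suppose that the network is reset at time $0$, so that all entries are computed with $\theta(0)$, and is partially updated thereafter. At time $i\ge0$ its matrices are

$$G(i)\triangleq\big[k_{\theta(j\vee l\vee0)}(Z(j),Z(l))\big]_{j,l=i-n+1}^{i},\qquad F(i)\triangleq G(i)+\lambda I. \tag{2}$$

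We call the times $i\ge n$ the *steady state*. Let $y(i)=[X(j)]_j$ and $\gamma(i+1)=[k_{\theta(i+1)}(Z(i+1),Z(j))]_j$, with $j$ in the same window. The prediction and its *noise gain* are

$$\tilde X(i+1)\triangleq\gamma(i+1)^\top F(i)^{-1}y(i),\qquad g(i+1)\triangleq\|F(i)^{-1}\gamma(i+1)\|^2. \tag{3}$$

The gain is the factor by which the prediction amplifies the variance of white perturbations of the stored targets. The *full update* uses $\theta(i)$ in every entry of $G(i)$ and $\gamma(i+1)$. We denote its gain by $g^{\rm full}$.

Equation (3) is the *a priori* estimate of [1, Sec. IV-A]. One can instead evaluate each basis function with the bandwidth it had on entering the network. This choice matters only for part 2 of Theorem 3, which we claim for (3) alone.

### B. Assumptions and Limiting Quantities

A.1) $\{X(i)\}$ is strictly stationary, has moments of all orders, and has geometrically decaying $\beta$-mixing coefficients $\beta(\cdot)$.

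A.2) $X(0)$ has mean zero and variance one, and
$$\sigma^2\triangleq2\sum_{h\in\mathbb Z}\operatorname{Cov}(X(0)^2,X(h)^2)>0.$$

The normalization is harmless because (2) is invariant under shifts and rescalings of the signal. Condition A.1) includes stationary nonlinear autoregressions with a bounded regression function and Gaussian noise. For Gaussian white noise, $\sigma=2$.

Let $P$ be the law of $Z(0)$, and let $\mathbf 1$ be the vector of ones. Let $\mathcal K$ and $\dot{\mathcal K}$ be the integral operators on $L^2(P)$ with kernels $k_{\mathbf 1}$ and

$$\dot k(x,y)\triangleq\frac{d}{dv}k_{v\mathbf 1}(x,y)\Big|_{v=1}=\frac{\|x-y\|^2}{2p}\,e^{-\|x-y\|^2/(2p)}. \tag{4}$$

Write $\kappa_1,\kappa_2,\ldots$ for the eigenvalues of $\dot{\mathcal K}$. By Lemma 1 below, $\sum|\kappa_a|^{2/3}<\infty$ and $\sum\kappa_a=\int\dot k(x,x)\,dP=0$. Since $\dot{\mathcal K}\ne0$, its extreme eigenvalues satisfy $\kappa_-<0<\kappa_+$.

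For a standard Brownian motion $W$, define

$$\Xi_1\triangleq\max_{\kappa\in\{\kappa_-,\kappa_+\}}\ \sup\Big\{\kappa\int_0^1u^2\,dW:\ \int_0^1u'^2=1,\ u(1)=0\Big\}, \tag{5}$$

where the integral is defined pathwise by integration by parts. Define $\Xi_0$ in the same way with the further constraint $u(0)=0$. Both variables are finite almost surely (a.s.). For fixed $u$ the integral is a nondegenerate Gaussian variable, so both are also a.s. positive and have unbounded support.

## III. The Steady-State Spectrum

By stationarity, it is enough to consider $i=n$.

*Theorem 1:* Under A.1) and A.2), the smallest eigenvalue of $G(n)$ satisfies

$$\frac{\mu_{\min}(G(n))}{\sigma\sqrt n}\Rightarrow-\Xi_0. \tag{6}$$

Hence the probability that $F(n)$ is positive definite tends to one if and only if $\lambda/\sqrt n\to\infty$. It tends to zero if $\lambda/\sqrt n\to0$.

*Proof:* See Appendix A. □

Below this threshold we work in the range

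$$n\lambda\to\infty,\qquad\lambda\le n^{1/2-\eta}\quad\text{for some }\eta>0, \tag{7}$$

which includes every fixed $\lambda$. The relevant time scale is

$$\ell\triangleq(n\lambda/\sigma)^{2/3}.$$

Over $m$ steps the bandwidth moves by about $\sigma\sqrt m/n$. An $m\times m$ block of such errors has norm about $\sigma m^{3/2}/n$, which reaches $\lambda$ at $m=\ell$. Under (7), $\ell\to\infty$ and $\ell/n=\mathcal O(n^{-2\eta/3})$.

*Theorem 2:* Under A.1), A.2), and (7), the number $\nu_n$ of negative eigenvalues of $F(n)$ satisfies

$$\frac{\nu_n}{(n\sigma^2/\lambda^2)^{1/3}}\longrightarrow c_0\sum_a|\kappa_a|^{2/3}\quad\text{in probability,} \tag{8}$$

where

$$c_0\triangleq\frac{3}{\sqrt{2\pi}\,6^{1/6}\,\Gamma(1/6)}=0.1595\ldots$$

*Proof:* See Appendix B. □

The denominator in (8) equals $n/\ell$, so negative eigenvalues occur at a fixed rate per $\ell$ samples. Applying the theorem at both $\lambda$ and $(1-\epsilon)\lambda$ shows that $F(n)$ has eigenvalues in $[0,\epsilon\lambda]$ with probability tending to one. Thus $\lambda\|F(n)^{-1}\|\to\infty$ in probability. For the full update, this quantity never exceeds one.

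## IV. Prediction Using Partially Updated RBFN's

### A. Time to Breakdown After a Reset

Let $\tau$ be the first time $i\ge1$ at which $F(i)$ is not positive definite.

*Theorem 3:* Under A.1), A.2), and (7), the following hold.

1) $\tau/\ell\Rightarrow\Xi_1^{-2/3}$.
2) For every $\delta>0$,

$$\frac1{g(\tau)}=\mathcal O_P\Big(\frac1\ell+\frac{n^\delta\ell}{n}\Big),\qquad\max_{1\le i\le\tau}g^{\rm full}(i)=\mathcal O_P\Big(\frac{n^\delta\ell}{n}\Big). \tag{9}$$

*Proof:* See Appendix C. □

For fixed $\lambda$, breakdown therefore occurs after about $n^{2/3}$ steps, when only a vanishing fraction of the centers has been replaced. With probability tending to one, the gain at that moment exceeds $n^{1/3-\delta}$. The gain of the full update on the same data is below $n^{-1/3+\delta}$.

### B. Tails of the Prediction Error

The next result is nonasymptotic and needs neither stationarity nor mixing. Its only assumption is the following.

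A.3) Every finite block of consecutive samples has a density that is bounded away from zero on compact sets.

This holds for a nonlinear autoregression with a continuous regression function and a continuous, positive noise density.

*Theorem 4:* Assume A.3) and $0<\lambda\le(n-p-3)/8$. For each $i\ge n$ there is $c>0$ such that

$$\operatorname{Prob}\{|X(i+1)-\tilde X(i+1)|>t\}\ge c/t,\qquad t\ge1. \tag{10}$$

In particular, the mean absolute and mean-square prediction errors are infinite.

*Proof:* See Appendix D. □

The fully updated prediction is bounded by $\sqrt n\,\|y(i)\|/\lambda$, so it has as many moments as the signal. Note that (10) holds even when $\sqrt n\ll\lambda\ll n$, where Theorem 1 makes indefiniteness rare.

## V. Application to Reset Scheduling

*1) Periodic Resets:* Assume the conditions of Theorem 3, and reset every $m$ steps. Since $\Xi_1$ has unbounded support, a given cycle avoids breakdown with probability tending to one if and only if $m=o(\ell)$. With the direct $\mathcal O(n^3)$ solver of [1] and fixed $\lambda$, the critical cost per sample is therefore $n^{7/3}$.

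*2) Avoiding Resets:* A known kernel preserves definiteness while allowing the bandwidth to adapt. Following Gibbs [11] and Paciorek and Schervish [12], use the entries

$$\prod_{a=1}^p\Big(\frac{2\sqrt{\theta_a(j)\theta_a(l)}}{\theta_a(j)+\theta_a(l)}\Big)^{1/2}\,k_{(\theta(j)+\theta(l))/2}(Z(j),Z(l)).$$

These are the $L^2(\mathbb R^p)$ inner products of the normalized functions $k_{\theta(j)/2}(\cdot,Z(j))$. They never need recomputation, so the $\mathcal O(n^2)$ recursion applies, and $F(i)\succeq\lambda I$ at all times.

*3) Comparison to Previous Work:* The partial update experiments in [1] mainly use $n=100$ and $p=50$. These sizes, with the values of $\lambda$ used there, lie in the range of Theorem 4, although its constant is unquantified and may be very small. Theorems 1–3 concern large $n$ with $p$ fixed. We do not offer them as a numerical model of those experiments.

## VI. Conclusion

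Sampling fluctuations in the bandwidth are enough to destabilize the partially updated RBFN. Its negative spectrum is governed by Schrödinger operators with white noise potential, one for each eigenvalue of the bandwidth derivative of the kernel. This description gives the threshold $\sqrt n$, the count $n^{1/3}\lambda^{-2/3}$, and the lifetime $(n\lambda)^{2/3}$. The instability also reaches the predictions, through a diverging noise gain and an error with no finite mean.

## Appendix A: Proof of Theorem 1

We first collect tools used in Appendices A–C. The symbol $C$ denotes a constant independent of $n$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. We write $G_\theta\triangleq[k_\theta(Z(j),Z(l))]$, with indices $1,\ldots,n$ unless the context indicates otherwise.

Under A.1), sums of $m$ consecutive values of $X(t)$ or $X(t)^2-1$ have $L^q$ norm at most $C_q\sqrt m$ [13]. By A.2), the latter sums also obey the functional central limit theorem with variance $\sigma^2/2$ [14]. Put

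$$A(j)\triangleq\frac1n\sum_{t=j-n+1}^j(X(t)^2-1).$$

Since $s(j)$ equals $1+A(j)$ minus the squared window mean,

$$\|A(j)\|_q\le\frac{C_q}{\sqrt n},\quad\|A(j)-A(l)\|_q\le\frac{C_q|j-l|^{1/2}}n,\quad\|\theta(j)-(1+A(j))\mathbf 1\|_q\le\frac{C_q}n. \tag{11}$$

If $m\to\infty$ with $m=n$ or $m=o(n)$, then, after linear interpolation,

$$\frac{n}{\sigma\sqrt m}\big(A(mt)-A(0)\big)\Rightarrow W(t)\quad\text{in }C[0,1]. \tag{12}$$

Indeed, the entering and departing samples give two independent Brownian limits. Independence follows from the limit theorem on $[-n,n]$ in the first case and from mixing in the second.

Let $\Theta\triangleq[1/2,2]^p$. By (11) with $q=4$, the event $\mathcal E\triangleq\{\theta(j)\in\Theta,\ 0\le j\le n\}$ has probability tending to one.

*Lemma 1:* Given $\delta\in(0,1/3]$, there is an expansion

$$k_\theta(x,y)=\sum_{a\ge1}c_a(\theta)\psi_a(x)\psi_a(y),\qquad\theta\in\Theta,$$

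in which $b_a\triangleq\|c_a\|_{C^2(\Theta)}$ satisfies $\sum b_a^\delta<\infty$, and $|\psi_a|\le e$ for a polynomial $e$ with $\|e(Z(0))\|_8=1$.

*Proof:* Take an integer $r>2p/\delta$, and let $e(x)$ be a multiple of $(1+\|x\|^2)^{r+p}$. Every derivative of $k_\theta$ is bounded uniformly on $\Theta$. Apply $(-\Delta+\|x\|^2+\|y\|^2)^r$ to $k_\theta(x,y)/(e(x)e(y))$ and to its first two $\theta$-derivatives. The results are bounded in $L^2(\mathbb R^{2p})$.

The coefficients of this quotient in the Hermite basis $h_\alpha\otimes h_{\alpha'}$ therefore have $C^2(\Theta)$ norm $\mathcal O((1+|\alpha|+|\alpha'|)^{-r})$. Each symmetrized product equals $2(h_+\otimes h_+-h_-\otimes h_-)$, where $h_\pm=(h_\alpha\pm h_{\alpha'})/2$ and $|h_\pm|\le1$. Multiply back by $e(x)e(y)$. □

For compact operators and $0<\delta\le1$, we have [15]

$$\operatorname{tr}|M+M'|^\delta\le\operatorname{tr}|M|^\delta+\operatorname{tr}|M'|^\delta. \tag{13}$$

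With Lemma 1 and Jensen's inequality, this gives

$$\mathbb E\operatorname{tr}G_\theta^\delta\le C_\delta n^\delta\qquad\text{for fixed }\theta\in\Theta,\ 0<\delta\le1/3. \tag{14}$$

Let $\dot c_a\triangleq\mathbf 1^\top\nabla c_a(\mathbf 1)$, so that $\dot k=\sum\dot c_a\psi_a\otimes\psi_a$. Taylor's theorem and (11) give, on $\mathcal E$,

$$k_{\theta(j)}=k_{\mathbf 1}+A(j)\dot k+\sum_a\rho_a(j)\,\psi_a\otimes\psi_a,\qquad\|\rho_a(j)\|_4\le Cb_a/n. \tag{15}$$

Here we set $\rho_a=0$ off $\mathcal E$. By Hölder's inequality, the last sum has $L^2$ norm $\mathcal O(1/n)$ when evaluated at any two inputs.

Let $\mu_r(\cdot)$ denote the $r$th most negative eigenvalue, or zero if there are fewer than $r$ negative eigenvalues. It is 1-Lipschitz in operator norm.

*Lemma 2:* Let $h_m$ be random symmetric functions, possibly dependent on the signal, with $h_m\Rightarrow h$ in $C([0,1]^2)$. Let $T\ge0$ and $q=\sum q_a\psi_a\otimes\psi_a$ with $\sum|q_a|<\infty$. Put

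$$M_m\triangleq\frac1m\big[Tk_{\mathbf 1}(Z(j),Z(l))+h_m(j/m,l/m)\,q(Z(j),Z(l))\big]_{j,l=1}^m.$$

Let $\mathcal H_m,\mathcal H,\mathcal J$ be the operators on $L^2[0,1]$ with kernels $h_m,h,1$, and let $\mathcal Q$ be the operator on $L^2(P)$ with kernel $q$.

1) For each $r$, $\mu_r(M_m)\Rightarrow\mu_r(T\mathcal J\otimes\mathcal K+\mathcal H\otimes\mathcal Q)$.
2) Suppose that $T=0$, $\phi$ is bounded, and $u_j=m^{-1/2}f(j/m)\phi(Z(j))$. Then $u^\top M_mu-\langle f,\mathcal H_mf\rangle\langle\phi,\mathcal Q\phi\rangle\to0$ in probability, uniformly over unit step functions $f$ on a fixed equal partition.

*Proof:* Truncate both expansions after $R$ terms. Replace $h_m$ by a step function, using $J$ equal intervals $I_b$ in each variable. The change in operator norm is at most $m^{-1}\sum_je(Z(j))^2$ times

$$(T+\|h_m\|_\infty)\sum_{a>R}(b_a+|q_a|)+\omega(h_m,1/J)\sum_a|q_a|,$$

where $\omega$ is the modulus of continuity. By tightness, this is small in probability, uniformly in $m$, when $R$ and $J$ are large. The same bound applies to the integral operators.

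The simplified matrix is $VC_mV^\top$. The $JR$ columns of $V$ are $[m^{-1/2}1_{I_b}(j/m)\psi_a(Z(j))]_j$, and $C_m$ converges in distribution. By the ergodic theorem, $V^\top V$ converges to the Gram matrix of the functions $1_{I_b}\otimes\psi_a$. The nonzero eigenvalues are those of $(V^\top V)^{1/2}C_m(V^\top V)^{1/2}$, which proves 1). Likewise, $V^\top u$ converges to the inner products of these functions with $f\otimes\phi$, which proves 2). □

*Main Proof:* The interpolated process $w_n(t)=\sqrt nA(nt)/\sigma$ converges in distribution to a process $w=w(0)+W$. Take $h_n(s,t)=w_n(s\vee t)$, $q=\dot k$, and $T=0$ in the definition of $M_n$. The remainder in (15) contributes Frobenius norm $\mathcal O_P(1)$, so

$$\frac{G(n)}{\sigma\sqrt n}=\frac{\sqrt n}{\sigma}\cdot\frac{G_{\mathbf 1}}n+M_n+o_P(1). \tag{16}$$

The Gaussian has a positive Fourier transform, so $\mathcal K$ is injective. The null space of $\mathcal J\otimes\mathcal K$ is thus $\{f:\int f=0\}\otimes L^2(P)$. For such $f$ and $u(t)=\int_0^tf$,

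$$\langle f,\mathcal Hf\rangle=2\int wuu'=-\int u^2\,dW.$$

The compression of $\mathcal H\otimes\dot{\mathcal K}$ to this null space therefore has smallest eigenvalue $-\Xi_0$.

*Lower bound.* Since $G_{\mathbf 1}\succeq0$, replacing $\sqrt n/\sigma$ in (16) by a fixed $T$ can only lower the eigenvalues for large $n$. Lemma 2 gives the limit $\mu_1(T\mathcal J\otimes\mathcal K+\mathcal H\otimes\dot{\mathcal K})\le-\Xi_0$.

Its unit eigenvectors $f_T$ satisfy $\langle f_T,(\mathcal J\otimes\mathcal K)f_T\rangle=\mathcal O(1/T)$. Every weak limit point as $T\to\infty$ thus lies in the unit ball of the null space. Compactness of $\mathcal H\otimes\dot{\mathcal K}$ then shows that the eigenvalue tends to $-\Xi_0$.

*Upper bound.* Let $\phi$ be a unit eigenfunction of $\dot{\mathcal K}$ for $\kappa=\kappa_\pm$. It is bounded because $\dot k$ is. Let $f$ be a unit step function of mean zero on $J$ equal intervals, and form $u$ as in Lemma 2. Then $\|u\|^2\to1$.

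With $\Phi$ a feature map for $k_{\mathbf 1}$, we have $u^\top G_{\mathbf 1}u=\|\sum u_j\Phi(Z(j))\|^2$. The sum has mean $\mathcal O(n^{-1/2})$ because $\int f=0$. Its variance is bounded because the covariances of its terms are $\mathcal O(\beta(|j-l|-p)/n)$ for $|j-l|>p$. Hence $u^\top G_{\mathbf 1}u=\mathcal O_P(1)$, uniformly over this finite-dimensional family.

The smallest eigenvalue in (16) is therefore at most $\min_{\kappa,f}\kappa\langle f,\mathcal H_nf\rangle+o_P(1)$. Letting $n\to\infty$ and then $J\to\infty$ gives the limit $-\Xi_0$. The two bounds prove (6). □

## Appendix B: Proof of Theorem 2

For $t>0$, let $N_-(t;M)$ count the eigenvalues of $M$ below $-t$, and let $N(t;M)$ count those of modulus above $t$. Both satisfy Weyl's inequality $N(s+t;M+M')\le N(s;M)+N(t;M')$. A perturbation changes either count by at most its rank.

We use piecewise approximation in the manner of Birman and Solomyak [16]. Let $M=[c(j\vee l)v_jv_l]$. Split the indices into $J$ consecutive blocks $B$, and choose any constants $c_B$. Then

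$$\operatorname{rank}\Big(M-\bigoplus_B\big[(c(j\vee l)-c_B)v_jv_l\big]_{j,l\in B}\Big)\le3J. \tag{17}$$

Indeed, the part of $M$ above each diagonal block has rank at most one. So do its transpose and the subtracted constant term.

*Lemma 3:* Let $M$ be as above, of size $n$, with $\|v_j\|_8\le1$.

1) If $\|c(j)\|_4\le b/n$, then $\mathbb EN(t;M)\le Cb/t$.
2) If $\|c(j)\|_4\le b/\sqrt n$ and $\|c(j)-c(l)\|_4\le b|j-l|^{1/2}/n$, then $\mathbb EN(t;M)\le C(nb^2/t^2)^{1/3}$.

*Proof:* Let $x=b/t$ in case 1) and $x=(nb^2/t^2)^{1/3}$ in case 2). The claim is trivial for $x\ge n$. For $x\le1$ it follows from $N(t;M)\le\|M\|_F^2/t^2$.

Otherwise, use (17) with blocks of length $m=\lceil n/x\rceil$, and apply the Frobenius bound to the direct sum. In case 1), the choice $c_B=0$ gives $6n/m+x^2m/n\le8x$. In case 2), taking $c_B$ to be the first value in the block gives $6n/m+x^3m^2/n^2\le10x$. □

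*Lemma 4:* Let $\mathcal W$ have kernel $W(s\vee t)$ on $L^2[0,1]$, and put $\mathcal N(x)\triangleq\mathbb EN_-(1;x\mathcal W)$. Then $\mathcal N(x)\sim c_0|x|^{2/3}$ as $|x|\to\infty$.

*Proof:* By symmetry and Brownian scaling, we may count the eigenvalues below $-1$ of the kernel $W(s\vee t)$ on $[0,T]$, where $T=|x|^{2/3}$. This count is the negative index of the form $\int u'^2+2\int Wuu'$ on $\{u\in H^1:u(0)=0\}$. Imposing $u(T)=0$ changes the index by at most one and gives the Dirichlet form of $-d^2/dt^2-\dot W$.

By [9] (see also [10, eqs. (9), (11)]), the number of negative eigenvalues of this operator, divided by $T$, converges a.s. to

$$\Big(\sqrt{2\pi}\int_0^\infty v^{-1/2}e^{-v^3/6}\,dv\Big)^{-1}=c_0.$$

The decomposition (17), applied to unit intervals, bounds our count by $\sum_{b\le\lceil T\rceil}(3+\max_{[b-1,b]}|W-W(b-1)|^2)$. This gives uniform integrability after division by $T$. □

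*Main Proof:* We first treat a kernel of finite rank and then remove the truncation.

*1) Finite rank.* Let $q_R=\sum_{a\le R}\dot c_a\psi_a\otimes\psi_a$, and let $\kappa_a^R$ be its eigenvalues on $L^2(P)$. Put $M^R=[A(j\vee l)q_R(Z(j),Z(l))]$. We claim that, for $t>0$,

$$\frac\ell nN_-(t\lambda;M^R)\to c_0t^{-2/3}\sum_a|\kappa_a^R|^{2/3}\quad\text{in probability.} \tag{18}$$

Fix $L>0$, and set $m=\lfloor L\ell\rfloor$ and $J=\lfloor n/m\rfloor$. Let $\zeta_b$ be the number of eigenvalues below $-t\lambda$ of

$$\big[\big(A(j\vee l)-A((b-1)m)\big)\,q_R(Z(j),Z(l))\big]_{(b-1)m<j,l\le bm}.$$

By (17), and interlacing for the incomplete block,

$$\Big|N_-(t\lambda;M^R)-\sum_{b\le J}\zeta_b\Big|\le3R(J+1)+\zeta_{J+1}. \tag{19}$$

The $\zeta_b$ are identically distributed. The Frobenius bound and (11) give $\|\zeta_b\|_4\le Cm^3/(n\lambda)^2=\mathcal O(1)$.

Since $\sigma m^{3/2}/(n\lambda)\to L^{3/2}$, Lemma 2 and (12) give

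$$\zeta_1\Rightarrow\sum_aN_-(t;L^{3/2}\kappa_a^R\mathcal W).$$

Here we exclude the countably many $L$ for which $-t$ is a limiting eigenvalue with positive probability. The means converge as well.

The variable $\zeta_b$ depends only on the samples in $((b-1)m-p,bm]$ and $((b-1)m-n,bm-n]$. If $2\le b$ and $b+2\le b'\le J$, the four intervals belonging to $b$ and $b'$ are separated by at least $m-p$. The law of $(\zeta_b,\zeta_{b'})$ is then within $C\beta(m-p)$ of the product law in total variation. The fourth moment bound makes their covariance $\mathcal O(\beta(m-p)^{1/2})$.

Only $\mathcal O(J)$ pairs are excluded, so Chebyshev's inequality gives

$$\frac\ell n\sum_{b\le J}\zeta_b\to\frac1L\sum_a\mathcal N(L^{3/2}\kappa_a^R/t)\quad\text{in probability.}$$

The normalized error in (19) is $3R/L+o_P(1)$. Letting $L\to\infty$ and using Lemma 4 proves (18).

*2) Removing the truncation.* Fix $\delta<\min(\eta,1)/3$ in Lemma 1. On $\mathcal E$, (15) gives

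$$G(n)=M^R+G_{\mathbf 1}+M^{>R}+\mathcal R,$$

where $M^{>R}$ contains the omitted terms of $\dot k$ and $\mathcal R$ contains the $\rho_a$.

Fix $\epsilon\in(0,1/3)$. In each of the last two matrices, assign the threshold $\epsilon\lambda b_a^{1/2}/\sum_{a'}b_{a'}^{1/2}$ to the $a$th term. Weyl's inequality, Lemma 3, and (14) give

$$\mathbb EN(\epsilon\lambda;G_{\mathbf 1})\le C_\epsilon n^{2\delta},\qquad\mathbb EN(\epsilon\lambda;\mathcal R)\le\frac{C_\epsilon}\lambda,\qquad\mathbb EN(\epsilon\lambda;M^{>R})\le C_\epsilon\frac n\ell\sum_{a>R}b_a^{1/3}.$$

The first two bounds are $o(n/\ell)$ by (7). Up to the sum of these three counts, $\nu_n$ lies between $N_-((1+3\epsilon)\lambda;M^R)$ and $N_-((1-3\epsilon)\lambda;M^R)$. By (13), $\sum|\kappa_a^R|^{2/3}\to\sum|\kappa_a|^{2/3}$. Let $n\to\infty$, then $R\to\infty$, then $\epsilon\to0$. □

## Appendix C: Proof of Theorem 3

Fix $L>0$ and let $m=\lfloor L\ell\rfloor$. The index set $I_0=(m-n,0]$ belongs to every window up to time $m$. The next lemma shows that these old centers can cheaply cancel any combination of new ones. Its proof uses the log-determinant, or information gain, familiar from [17].

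*Lemma 5:* There is a random variable $\rho$, with $\rho=\mathcal O_P(n^\delta\ell/n)$ for every $\delta>0$, having the following property. For every $\theta\in\Theta$ and every $u$ supported on $[1,m]$, some $u'$ supported on $I_0$ satisfies

$$\lambda\|u'\|^2+(u+u')^\top G_\theta(u+u')\le\lambda\rho\|u\|^2. \tag{20}$$

*Proof:* Comparing Fourier transforms gives $G_\theta\preceq2^pG_{\mathbf 1/2}$. Let $\Phi_j$ be the feature vector of $Z(j)$ for $k_{\mathbf 1/2}$, and put

$$B\triangleq\Big[\big\langle\Phi_j,\big(\lambda+\textstyle\sum_{t\in I_0}\Phi_t\otimes\Phi_t\big)^{-1}\Phi_l\big\rangle\Big]_{j,l=1}^m.$$

For $\theta=\mathbf 1/2$, the minimum of the left side of (20) is $\lambda u^\top Bu$. We may therefore take $\rho=2^p\|B\|$.

Let $D(r)$ be the expectation of $\log\det(I+G_{\mathbf 1/2}/\lambda)$ over $r$ consecutive inputs. By stationarity,

$$D(r+1)-D(r)=\mathbb E\log\Big(1+\big\langle\Phi_0,\big(\lambda+\textstyle\sum_{t=-r}^{-1}\Phi_t\otimes\Phi_t\big)^{-1}\Phi_0\big\rangle\Big),$$

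which is nonincreasing in $r$. Thus $D$ is concave, with $D(0)=0$. By (14), for small $\delta$,

$$\mathbb E\log(1+\|B\|)\le\mathbb E\log\det(I+B)=D(n)-D(n-m)\le\frac mnD(n)\le C\frac mn\Big(\frac n\lambda\Big)^{\delta/2}.$$

The last expression is $\mathcal O(n^\delta\ell/n)$ and tends to zero. Markov's inequality completes the proof. □

*Main Proof:* We work on the event that $\mathcal E$ holds and $\max_{j\le m}\|\theta(j)-\theta(0)\|\le1/8$. Its probability tends to one because, by (11),

$$V\triangleq\sum_{j=1}^m\|\theta(j)-\theta(0)\|^2=\mathcal O_P(\ell^2/n^2).$$

*1) An exact decomposition.* In the reproducing kernel Hilbert space of $k_{\theta(0)}$, put

$$\varphi_j=k_{\theta(0)}(\cdot,Z(j)),\qquad\chi_j=k_{\theta(j\vee0)}(\cdot,Z(j))-\varphi_j.$$

Then $\chi_j=0$ for $j\le0$. For $j\ge1$ and $r_a=\theta_a(j)/\theta_a(0)$, a Fourier integral gives

$$\|\chi_j\|^2=\prod_a\frac{r_a}{\sqrt{2r_a-1}}-1\le C\|\theta(j)-\theta(0)\|^2.$$

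Thus $\Delta\triangleq[\langle\chi_j,\chi_l\rangle]$ has norm at most $CV$.

Define $E_{jl}\triangleq(k_{\theta(j\wedge l)}-k_{\theta(0)})(Z(j),Z(l))$ for $j,l\ge1$, and $E_{jl}\triangleq0$ otherwise. The reproducing property gives, for all $j,l\le m$,

$$k_{\theta(j\vee l\vee0)}(Z(j),Z(l))=\langle\varphi_j+\chi_j,\varphi_l+\chi_l\rangle-E_{jl}-\Delta_{jl}. \tag{21}$$

Let $\Lambda(i)$ be the largest eigenvalue of $E$ on $[1,i]$, with $\Lambda(0)=0$. It is nonnegative and nondecreasing in $i$. Put $\epsilon_n=2\rho+2\|\Delta\|/\lambda$, so that $\epsilon_n=\mathcal O_P(n^\delta\ell/n)$. For $0\le i\le m$, we claim:

a) if $\Lambda(i)<(1-\epsilon_n)\lambda$, then $F(i)\succ0$;

b) if $F(i)\succ0$, then $\Lambda(i)\le(1+\epsilon_n)\lambda$.

Claim a) follows by dropping the Gram term in (21). For b), let $u$ be a unit eigenvector for $\Lambda(i)$, and take $u'$ from Lemma 5 with $\theta=\theta(0)$. For $v=u+u'$, (21) gives

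$$0<v^\top F(i)v\le\lambda+\lambda\|u'\|^2+2\Big\|\sum v_j\varphi_j\Big\|^2+2\|\Delta\|-\Lambda(i)\le(1+\epsilon_n)\lambda-\Lambda(i).$$

*2) The limit law.* By (15), the restriction of $E$ to $[1,m]$ differs from $[(A(j\wedge l)-A(0))\dot k(Z(j),Z(l))]$ by Frobenius norm $\mathcal O_P(m/n)=o_P(\lambda)$. Also,

$$\iint W(s\wedge t)f(s)f(t)\,ds\,dt=\int u^2\,dW,\qquad u(t)=\int_t^1f.$$

Lemma 2 and (12) therefore give $\Lambda(m)/\lambda\Rightarrow L^{3/2}\Xi_1$. By a) and b), $\operatorname{Prob}\{\tau>L\ell\}\to\operatorname{Prob}\{L^{3/2}\Xi_1<1\}$ at every continuity point $L$. This proves part 1.

*3) The gains.* Since $\tau/\ell$ is tight, it suffices to prove (9) on $\{\tau\le m\}$ for each $L$.

Consider the regularized matrix on the $n+1$ indices $[\tau-n,\tau]$. It contains $F(\tau)$, so it is not positive definite. Its leading block $F(\tau-1)$ is positive definite, so its last Schur complement is nonpositive. That complement is its quadratic form at $(-a,1)$, where $a=F(\tau-1)^{-1}\gamma(\tau)$.

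The last column of $E$ has norm at most $C\sqrt V$, and $E_{\tau\tau}=0$. From (21) and b) at time $\tau-1$,

$$0\ge(1-\epsilon_n)\lambda(1+\|a\|^2)-(1+\epsilon_n)\lambda\|a\|^2-C\sqrt V\|a\|.$$

When $\epsilon_n\le1/2$, this implies $\|a\|^{-2}\le C(\epsilon_n+V/\lambda^2)$. Since $V/\lambda^2=\mathcal O_P(1/\ell)$, the first bound in (9) follows.

For the full update, take $u$ to be the $i$th coordinate vector and $\theta=\theta(i-1)$. The vector $a$ defining $g^{\rm full}(i)$ is such that $u'=-a$ minimizes the left side of (20) over the preceding window. That window contains $I_0$. Hence $g^{\rm full}(i)\le\rho$ for all $1\le i\le m$. □

## Appendix D: Proof of Theorem 4

We show that the last pivot of $F$ changes sign and that the resulting pole in the prediction does not cancel.

*Lemma 6:* Let $S$ be a polynomial of degree two that is positive on $\mathbb R$, and let $x_1,\ldots,x_r$ be distinct reals. For real $(a,b)\ne0$, the function

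$$\xi\mapsto\sum_j(a_j+b_j\xi)\exp\big(-(\xi-x_j)^2/S(\xi)\big)$$

has only isolated real zeros.

*Proof:* The function is analytic away from the nonreal roots $\xi_0,\bar\xi_0$ of $S$. Near $\xi_0$, each nonzero term is $\exp(d_j/(\xi-\xi_0))$ times a nonvanishing analytic function. The numbers $d_j=-(\xi_0-x_j)^2/S'(\xi_0)$ are distinct. Along a generic ray into $\xi_0$, one term therefore dominates, so the function is not identically zero. □

*Main Proof:* Shift time so that $i=n$. The matrix $F=F(n)$ depends on $x=(X(t))_{2-n-p\le t\le n-1}$. Write

$$F=\begin{bmatrix}F'&v\\v^\top&1+\lambda\end{bmatrix},\qquad d\triangleq1+\lambda-v^\top F'^{-1}v.$$

*1) A point where $F'$ is indefinite.* Let $r=2\lfloor(n-p)/4\rfloor$, so that $r\ge4\lambda$. Set $X(t)=(-1)^t$, except that $X(r-n)\to\infty$. This exceptional sample appears in none of the centers. It sends every component of $\theta(j)$ to infinity for $1\le j\le r$, and it does not affect $\theta(j)$ for $j\ge r+p$.

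Consider the index groups $[1,r]$ and $[r+p,2r+p-1]$, both contained in $[1,n-1]$. Entries of $G(n)$ within the first group tend to one. All other entries on these groups equal $\frac{1+q}2+\frac{1-q}2(-1)^{j+l}$, with a common $q\le e^{-2}$.

Take the vector with entries $\alpha(-1)^j/\sqrt r$ on the first group and $\alpha'(-1)^j/\sqrt r$ on the second. The limiting quadratic form is $\frac{1-q}2r(2\alpha\alpha'+\alpha'^2)$. Its minimum over $\alpha^2+\alpha'^2=1$ is

$$-\frac{(1-q)(\sqrt5-1)}4\,r<-\frac r4\le-\lambda.$$

So $F'$ has a negative eigenvalue at some finite point. After a small perturbation, we may assume that $X(0),\ldots,X(n-1)$ are distinct there.

*2) The pivot changes sign.* Let $\Omega$ consist of the points with the same strict ordering of these $n$ samples and with all relevant variances positive. It is an open convex set minus finitely many subspaces of codimension $n-1\ge2$, so it is connected.

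The set $\Omega$ contains an $n$-periodic sequence. There all bandwidths agree, so $F\succ0$ and $d>0$. Let $\Omega_0$ be the component of $\{x\in\Omega:F'\succ0\}$ containing this sequence. By step 1, $\Omega_0$ has a boundary point $x^*\in\Omega$, at which $F'$ has a null vector $u\ne0$.

The matrix $F'$ does not depend on $X(n-1)$. As a function of that sample, $u^\top v$ has the form in Lemma 6. Moving $X(n-1)$ slightly keeps $x^*$ on the boundary and makes $u^\top v\ne0$. As $x\to x^*$ within $\Omega_0$,

$$v^\top F'^{-1}v\ge\frac{(u^\top v)^2}{u^\top F'u}\to\infty.$$

Hence the analytic function $d$ takes both signs on $\Omega_0$. Its zero set is null and $\Omega_0$ is connected, so it takes both signs inside some closed ball $Q\subset\Omega_0$. It is Lipschitz on $Q$. Integrating over parallel segments that join points of opposite sign gives, for small $\epsilon$,

$$\operatorname{vol}\{x\in Q:0<|d(x)|<\epsilon\}\ge c\epsilon. \tag{22}$$

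*3) The pole does not cancel.* The last target $\xi=X(n)$ does not enter $F$. Thus $F^{-1}y(n)=a+\xi b$, where $b$ is the last column of $F^{-1}$ and $b_n=1/d$. The prediction

$$\tilde X(n+1)=\sum_j(a_j+b_j\xi)\,\gamma_j(n+1)$$

again has the form in Lemma 6.

By compactness of $Q$ and of the unit sphere, its maximum modulus over $|\xi|\le1$ is at least $c\|(a,b)\|$, uniformly for $x\in Q$. Its derivative in $\xi$ is at most $C\|(a,b)\|$. Therefore $|\tilde X(n+1)|\ge c'/|d|$ on a subinterval of $[-1,1]$ whose length is bounded below.

Combine this with (22), restrict $X(n+1)$ to $[-1,1]$, and apply A.3). Taking $\epsilon$ proportional to $1/t$ proves (10).

If each basis function instead keeps its own bandwidth at prediction time, the exponents in step 3 are quadratics in $\xi$ with distinct vertices. Comparing growth as $\xi\to\infty$ gives the required linear independence, and the rest is unchanged. □
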